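# A Short Proof of Ioffe's Limiting Formulas for Subdifferentials of Convex Integral Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a normal convex integrand on the product of a σ-finite measure space and a separable Banach space, with a summable affine minorant and a proper integral. Ioffe described the subdifferential of $\int_T f(t,x)\,d\mu$, without qualification conditions, by limits of integrals of subgradients taken at nearby points. The limits are norm limits of sequences if the space is reflexive, and weak\* limits of nets in general. We prove both descriptions by one short argument, which applies Ekeland's principle and the classical sum rule once each in a weighted $L^1$ space. The choice of weight makes the nearby points converge uniformly, so Ioffe's supplementary estimates follow for all exponents at once.

*Keywords:* normal convex integrand, subdifferential, penalization, Ekeland's principle

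*Mathematics Subject Classification:* 49J52, 90C25, 46G10

## 1. Introduction. Statements of the theorems.

Throughout, $(T,\Sigma,\mu)$ is a σ-finite measure space and $X$ is a separable Banach space. Measurable means $\mu$-measurable, so we take $\mu$ to be complete. A *normal convex integrand* is a $\Sigma\otimes\mathcal B(X)$-measurable function $f:T\times X\to(-\infty,\infty]$ whose sections $f_t=f(t,\cdot)$ are convex and lower semicontinuous for almost all $t$. We study

$$I_f(x)=\int_T f(t,x)\,d\mu$$

under the two hypotheses of [7]:

**(A₁)** for some summable $a:T\to X^*$ and $\alpha:T\to\mathbb R$ and almost all $t$, we have $f(t,z)\ge\langle a(t),z\rangle+\alpha(t)$ for all $z\in X$;

**(A₂)** $I_f$ is finite at some point.

A mapping $y^*:T\to X^*$ is *weakly integrable* if $\langle y^*(\cdot),z\rangle$ is summable for every $z\in X$ and its integral is continuous in $z$. The resulting element of $X^*$ is denoted by $\int_T y^*(t)\,d\mu$.

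Ioffe [7, Theorems 1.2 and 1.3] showed how to recover $\partial I_f(x)$ from subgradients of the functions $f_t$ at points near $x$. Our purpose is to give a short proof of these two theorems. We state them in the form which the proof delivers.

**Theorem 1.1.** *Let $X$ be separable and reflexive, and let $f$ be a normal convex integrand for which (A₁) and (A₂) hold. A functional $x^*$ belongs to $\partial I_f(x)$ exactly when one can find measurable $x_n:T\to X$ and weakly integrable $x_n^*:T\to X^*$ such that*

- (a) $x_n^*(t)\in\partial f_t(x_n(t))$ *a.e.;*
- (b) $\int_T x_n^*(t)\,d\mu\to x^*$ *in norm;*
- (c) $\int_T f(t,x_n(t))\,d\mu\to I_f(x)$;
- (d) $\int_T\langle x_n^*(t),x-x_n(t)\rangle\,d\mu\to0$.

*For $x^*\in\partial I_f(x)$ the choice can be made so that each $\|x_n^*(\cdot)\|$ is summable and, with suitable $u_n\in X$ and $\varepsilon_n=n^{-2}$,*

- (U) $\|u_n-x\|+\|x_n(t)-u_n\|\le\varepsilon_n$ *a.e.;*
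- (V) $\int_T\|x_n^*(t)\|\,\|x_n(t)-u_n\|\,d\mu\le\varepsilon_n$.

**Theorem 1.2.** *Theorem 1.1 remains true for every separable Banach space if sequences are replaced by nets and the convergence in (b) is weak\*. The numbers $\varepsilon_\nu\in(0,1]$ in (U) and (V) then tend to zero and satisfy $\varepsilon_{\nu(n)}\le n^{-2}$ along every strictly increasing sequence of indices.*

In place of (U) and (V), Ioffe lists the following properties. We keep his labels.

**Corollary 1.3.** *Let $x^*\in\partial I_f(x)$, and take sequences or nets as in Theorem 1.1 or 1.2 satisfying (U) and (V). For every $p\in[1,\infty)$, the mappings $x_\nu(\cdot)$ belong to $L^p$ with respect to every finite measure equivalent to $\mu$, and*

- (e) *the functions $\|a(t)\|\,\|x_\nu(t)\|$ have a common summable majorant;*
- (f) *$u_\nu\to x$ in norm, and*
  - (f₁) *the integrals $c_\nu=\int_T\|a(t)\|\,\|u_\nu-x_\nu(t)\|^p\,d\mu$ are uniformly bounded, and $n\,c_{\nu(n)}\to0$ along every strictly increasing sequence of indices;*
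  - (f₂) *the $x_\nu(\cdot)$ are uniformly bounded in $L^\infty$, and $\int_{T'}\|x_\nu(t)-x\|^p\,d\mu\to0$ if $\mu(T')<\infty$;*
  - (f₃) $\int_T\|x_\nu^*(t)\|\,\|u_\nu-x_\nu(t)\|\,d\mu\to0$.

**Proof.** By (U), $\|x_\nu(t)-x\|\le\varepsilon_\nu\le1$ a.e., $\|u_\nu-x\|\le\varepsilon_\nu$ and $c_\nu\le\varepsilon_\nu\int_T\|a(t)\|\,d\mu$. This gives everything except (f₃), which follows from (V). □

Three earlier proofs are relevant.

Ioffe [7] renorms $X$ and regularizes $f$ by infimal convolution with a $p$-th power of the norm, $1<p<\infty$. He then estimates the pointwise minimizers and differentiates the penalty under the integral sign. Infinite measures and non-reflexive spaces each require a modification of the argument, and the case $p=\infty$ is left open.

Lopez and Thibault [9] deduce the limiting formulas from a qualification-free chain rule, which is itself a theorem of the type to be proved. For $p=\infty$ their formula contains singular functionals on $L^\infty$. (Our account of [9] follows [5, Section 1 and Remark 3.9].)

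Correa, Hantoute and Pérez-Aros [5, Theorem 3.5 and Corollary 3.8] obtain uniform convergence without singular terms when $X^*$ is separable, and they also treat nonconvex integrands. They use robust infima and the Borwein–Preiss principle to get an $L^p$ statement, and then replace the selections on a set of small measure. Further sequential formulas appear in [3, Section 5]. Thus uniform convergence is not a new phenomenon, and what we offer is the proof.

Its general scheme is the usual one of fuzzy calculus: decouple the variables, penalize their difference and apply a variational principle. See [1], and [12] for finite sums of convex functions. From [7] we also take the use of a weight, the pointwise comparison with the base point, and the restriction to finite dimensional subspaces.

The simplification comes from two choices. First, the penalty is the *first power* of a weighted $L^1$ norm. The integral functional is lower semicontinuous in this norm, the penalty is continuous, and Ekeland's perturbation just raises the penalty coefficient by one. Second, the weight dominates not only $\|a(t)\|$ but also the gap between $f(t,x)$ and the affine minorant. This turns the pointwise comparison into a uniform bound. As a result we need no renorming, regularized integrand, differentiation under the integral sign, limiting calculus rule or correction of selections.

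Besides Fatou's lemma and basic facts on weak convergence, we use four classical results.

**(E)** *Ekeland's principle* [6]. If $J$ is lower semicontinuous and bounded below on a Banach space and $J(0)<\infty$, then some $z$ satisfies $J(z)\le J(0)$ and $J(z)\le J(z+z')+\|z'\|$ for all $z'$.

**(S)** *The sum rule* [10]. If $\varphi$ is proper and convex and $\theta$ is finite, continuous and convex on a Banach space, then $\partial(\varphi+\theta)=\partial\varphi+\partial\theta$.

**(D)** *The dual of $L^1$* [8, Chapter VII]. For a finite measure $\rho$, every continuous linear functional $\ell$ on $L^1(\rho;X)$ has the form $\ell(h)=\int\langle g(t),h(t)\rangle\,d\rho$, where $g$ is weak\* measurable and $\|g(t)\|\le\|\ell\|$ a.e.

**(M)** *Measurable selection* [2, Theorems III.22 and III.23]. The projection to $T$ of a set $S\in\Sigma\otimes\mathcal B(X)$ is measurable, and on it there is a measurable $z(\cdot)$ with $(t,z(t))\in S$.

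We finish with three comments on the statements in [7].

First, the mappings $x_n(\cdot)$ are said there to lie in $L^p(T,X)$. For finite $\mu$ this is part of Corollary 1.3. For infinite $\mu$ it has to be read with respect to an equivalent finite measure, to which the proof in [7] also passes. The literal assertion is false: if $X=\mathbb R$ and every $f_t$ is the indicator of $\{1\}$, then (a) forces $x_n(t)=1$ a.e.

Second, our $x_n^*(\cdot)$ are Bochner integrable when $X$ is reflexive, by Pettis' measurability theorem. In Theorem 1.2 only weak\* measurability can be required. Indeed, for $T=[0,1]$, $X=C[0,1]$ and $f(t,z)=e^{z(t)}$, every subgradient of $f_t$ is a positive multiple of the Dirac measure at $t$, so no selection is strongly measurable.

Third, we neither use nor reprove the finite dimensional formula $\partial I_f(x)=\int_T\partial f_t(x)\,d\mu+N(\operatorname{dom}I_f,x)$ of [7, Theorem 1.1]. As printed, it needs a further assumption. For $f(t,z)=(1+z/t)^2$ on $(0,1]\times\mathbb R$ its hypotheses hold and $\partial I_f(0)=\mathbb R$, but $\partial f_t(0)=\{2/t\}$ has no summable selection. This kind of obstruction is pointed out in [4].

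## 2. Proof of Theorem 1.1.

In Steps 1–5 we fix $x^*\in\partial I_f(x)$ and construct the approximations. In these steps $X$ is any separable Banach space and $L$ is a closed reflexive subspace of $X$.

**1. The space.** The function $f(\cdot,x)$ is summable. After discarding a null set, we may suppose that it is finite and that the assumptions on $f_t$ hold for every $t$. Since $\mu$ is σ-finite, there is a summable $\xi>0$ with

$$\xi(t)\ge\|a(t)\|,\qquad \xi(t)\ge f(t,x)-\langle a(t),x\rangle-\alpha(t).$$

Replacing $f(t,z)$ by $f(t,x+z)-f(t,x)$, we may assume that $x=0$ and that, for all $z\in X$,

$$f(t,0)=0,\qquad f(t,z)\ge-\xi(t)(1+\|z\|),\qquad I_f(z)\ge\langle x^*,z\rangle.\tag{1}$$

Let $Y=L^1(\xi\,d\mu;X)$ and put

$$\|y\|_Y=\int_T\xi(t)\|y(t)\|\,d\mu,\qquad F(y)=\int_T f(t,y(t))\,d\mu,\qquad m=\int_T\xi(t)\,d\mu.$$

We regard each $z\in X$ as a constant element of $Y$, of norm $m\|z\|$. The functional $F$ is convex. It is also lower semicontinuous on $Y$, by Fatou's lemma applied to the nonnegative integrand $f(t,z)+\xi(t)(1+\|z\|)$. Hence it is weakly lower semicontinuous.

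**2. Penalization.** For integers $k\ge3$ define on $Y\times L$

$$J_k(y,v)=F(y)-\langle x^*,v\rangle+k\|y-v\|_Y+\|v\|^2.$$

By (1), $F(y)\ge-m-\|y-v\|_Y-m\|v\|$, and therefore

$$J_k(y,v)\ge(k-1)\|y-v\|_Y+\|v\|^2-(m+\|x^*\|)\|v\|-m.\tag{2}$$

In particular $J_k$ is bounded below. Apply (E), giving $Y\times L$ the equivalent norm $\|y-v\|_Y+\|v\|/k$. We obtain $(y_k,v_k)$ with $J_k(y_k,v_k)\le J_k(0,0)=0$ and

$$J_k(y_k,v_k)\le J_k(y_k+h,v_k+w)+\|h-w\|_Y+\|w\|/k\qquad(h\in Y,\ w\in L).\tag{3}$$

By (2), the sequence $(v_k)$ is bounded and $\|y_k-v_k\|_Y\to0$. Since $L$ is reflexive, we may restrict $k$ from now on to a subsequence along which $v_k$ converges weakly to some $\bar v$. Then $y_k\to\bar v$ weakly in $Y$, so by (1)

$$\liminf_k\big(F(y_k)-\langle x^*,v_k\rangle\big)\ge I_f(\bar v)-\langle x^*,\bar v\rangle\ge0.$$

The other two terms of $J_k(y_k,v_k)$ are nonnegative, while $J_k(y_k,v_k)\le0$. Consequently

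$$k\|y_k-v_k\|_Y\to0,\qquad\|v_k\|\to0,\qquad F(y_k)\to0.\tag{4}$$

**3. Uniform convergence.** For $E\in\Sigma$ take $w=0$ and $h=-\mathbf 1_E\,y_k$ in (3). As $f(t,0)=0$, we get

$$\int_E\big(f(t,y_k(t))+k\xi(t)\|y_k(t)-v_k\|\big)\,d\mu\le\int_E\xi(t)\big(k\|v_k\|+\|y_k(t)\|\big)\,d\mu.$$

Since $E$ is arbitrary, the integrands satisfy the same inequality almost everywhere. Estimate $f$ from below by (1), divide by $\xi(t)$ and use $\|y_k(t)-v_k\|\ge\|y_k(t)\|-\|v_k\|$. The result is

$$(k-2)\|y_k(t)\|\le1+2k\|v_k\|\quad\text{a.e.}\tag{5}$$

By (4), $\operatorname{ess\,sup}_t\|y_k(t)\|\to0$.

**4. A subgradient of $F$.** Put $\eta_k=2\|v_k\|+1/k$, so that $\eta_k\to0$, and consider on $Y\times L$ the convex functions

$$\varphi(h,w)=F(y_k+h)-F(y_k)-\langle x^*,w\rangle,\qquad\theta(h,w)=(k+1)\|h-w\|_Y+\eta_k\|w\|+\|w\|^2.$$

Both vanish at the origin, $\theta$ is continuous, and $\varphi+\theta\ge0$ by (3) and the triangle inequality. By (S), some element of $\partial\varphi(0,0)=\partial F(y_k)\times\{-x^*|_L\}$ has its negative in $\partial\theta(0,0)$. In other words, there is $\ell_k\in\partial F(y_k)$ with

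$$\langle x^*,w\rangle-\ell_k(h)\le\theta(h,w)\qquad(h\in Y,\ w\in L).$$

First take $w=0$. Then take $h=w$, replace $w$ by $\pm sw$, divide by $s$ and let $s\downarrow0$. These two substitutions give

$$\|\ell_k\|\le k+1,\qquad|\ell_k(w)-\langle x^*,w\rangle|\le\eta_k\|w\|\quad(w\in L).\tag{6}$$

Since $v_k\in L$, it follows from (4) and (6) that

$$|\ell_k(y_k)|\le(k+1)\|y_k-v_k\|_Y+(\|x^*\|+\eta_k)\|v_k\|\to0.\tag{7}$$

**5. Subgradients of $f_t$.** By (D) with $d\rho=\xi\,d\mu$, there is a weak\* measurable $y_k^*$ such that

$$\ell_k(h)=\int_T\langle y_k^*(t),h(t)\rangle\,d\mu\quad(h\in Y),\qquad\|y_k^*(t)\|\le(k+1)\xi(t)\quad\text{a.e.}$$

The function $\|y_k^*(\cdot)\|$ is measurable because $X$ is separable. Hence it is summable, and by (4)

$$\int_T\|y_k^*(t)\|\,\|y_k(t)-v_k\|\,d\mu\le(k+1)\|y_k-v_k\|_Y\to0.\tag{8}$$

A standard argument (cf. [11]) shows that $y_k^*(t)\in\partial f_t(y_k(t))$ a.e. The set

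$$S=\{(t,z):\ f(t,z)<f(t,y_k(t))+\langle y_k^*(t),z-y_k(t)\rangle\}$$

belongs to $\Sigma\otimes\mathcal B(X)$. Suppose its projection to $T$ has positive measure. Then the selection $z(\cdot)$ given by (M) is bounded on some set $E$ of positive measure. The mapping $y$ equal to $z(\cdot)$ on $E$ and to $y_k$ elsewhere lies in $Y$ and satisfies $F(y)<F(y_k)+\ell_k(y-y_k)$. This contradicts $\ell_k\in\partial F(y_k)$.

Now undo the translation of Step 1, and set $u=x+v_k$, $\hat x=x+y_k$ and $\hat x^*=y_k^*$ for a large $k$. Relations (4)–(8) yield the following statement.

**(∗)** *For every closed reflexive subspace $L\subset X$ and every $\varepsilon>0$ there are $u\in X$, a measurable $\hat x(\cdot)$ and a weakly integrable $\hat x^*(\cdot)$ with summable norm such that $\hat x^*(t)\in\partial f_t(\hat x(t))$ a.e. and none of the following five numbers exceeds $\varepsilon$:*

$$\Big\|\Big(\int_T\hat x^*(t)\,d\mu-x^*\Big)\Big|_L\Big\|,\qquad\Big|\int_T f(t,\hat x(t))\,d\mu-I_f(x)\Big|,\qquad\Big|\int_T\langle\hat x^*(t),x-\hat x(t)\rangle\,d\mu\Big|,$$

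$$\|u-x\|+\operatorname*{ess\,sup}_t\|\hat x(t)-u\|,\qquad\int_T\|\hat x^*(t)\|\,\|\hat x(t)-u\|\,d\mu.$$

If $X$ is reflexive, the choice $L=X$, $\varepsilon=n^{-2}$ gives (a)–(d), (U) and (V).

**6. The converse.** Here we argue as in [7]. Assume (a)–(d) and let $I_f(z)<\infty$. By (a),

$$f(t,z)\ge f(t,x_n(t))+\langle x_n^*(t),x-x_n(t)\rangle+\langle x_n^*(t),z-x\rangle\quad\text{a.e.}$$

Integrate and pass to the limit, using (c), (d) and (b) for the three terms on the right. This gives $I_f(z)\ge I_f(x)+\langle x^*,z-x\rangle$. By (A₂) at least one such $z$ exists, so $I_f(x)$ is finite and $x^*\in\partial I_f(x)$. □

**Remark.** The construction also gives (c) in the stronger form $\int_T|f(t,x_n(t))-f(t,x)|\,d\mu\to0$ used in [5]. In the normalization (1), the negative part of $f(t,y_k(t))$ tends to zero a.e., by (5) and the lower semicontinuity of $f_t$. For large $k$ it is at most $2\xi(t)$, so its integral tends to zero. Since $F(y_k)\to0$, so does the integral of the positive part.

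## 3. Proof of Theorem 1.2.

Step 6 uses (b) only on the single vector $z-x$, so it applies unchanged to nets and weak\* convergence.

Conversely, let $x^*\in\partial I_f(x)$. In view of Theorem 1.1 we may assume that $\dim X=\infty$. Let the indices $\nu$ be the finite dimensional subspaces of $X$, directed by inclusion. Define $u_\nu$, $x_\nu(\cdot)$ and $x_\nu^*(\cdot)$ by applying (∗) with

$$L=\nu,\qquad\varepsilon=\varepsilon_\nu=(1+\dim\nu)^{-2}.$$

Then $\varepsilon_\nu\to0$, and (a), (c), (d), (U) and (V) hold. For $z\in X$ and every $\nu$ containing $z$,

$$\Big|\Big\langle\int_T x_\nu^*(t)\,d\mu-x^*,\,z\Big\rangle\Big|\le\varepsilon_\nu\|z\|,$$

which gives the weak\* convergence in (b). Finally, a strictly increasing sequence of indices has $\dim\nu(n)\ge n-1$, so $\varepsilon_{\nu(n)}\le n^{-2}$. □

## References

[1] J. M. Borwein, Q. J. Zhu: *Techniques of Variational Analysis*, Springer, New York (2005).

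[2] C. Castaing, M. Valadier: *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin (1977).

[3] R. Correa, A. Hantoute, P. Pérez-Aros: Characterizations of the subdifferential of convex integral functions under qualification conditions, arXiv:1804.10705.

[4] R. Correa, A. Hantoute, P. Pérez-Aros: Qualification conditions-free characterizations of the ε-subdifferential of convex integral functions, arXiv:1804.00621.

[5] R. Correa, A. Hantoute, P. Pérez-Aros: Sequential and exact formulae for the subdifferential of nonconvex integral functionals, arXiv:1803.05521.

[6] I. Ekeland: On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.

[7] A. D. Ioffe: Three theorems on subdifferentiation of convex integral functionals, *J. Convex Analysis* 13 (2006) 759–772.

[8] A. Ionescu Tulcea, C. Ionescu Tulcea: *Topics in the Theory of Lifting*, Springer, New York (1969).

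[9] O. Lopez, L. Thibault: Sequential formula for subdifferential of integral sum of convex functions, *J. Nonlinear Convex Anal.* 9 (2008) 295–308.

[10] R. T. Rockafellar: Extension of Fenchel's duality theorem for convex functions, *Duke Math. J.* 33 (1966) 81–89.

[11] R. T. Rockafellar: Convex integral functionals and duality, in: *Contributions to Nonlinear Functional Analysis*, E. H. Zarantonello (ed.), Academic Press, New York (1971) 215–236.

[12] L. Thibault: Limiting convex subdifferential calculus with applications to integration and maximal monotonicity of subdifferential, in: *Constructive, Experimental, and Nonlinear Analysis*, M. Théra (ed.), CMS Conf. Proc. 27, Amer. Math. Soc., Providence (2000) 279–289.
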